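# Identification and consistent estimation of generic regression curves in error-in-variables models with unknown symmetric errors

Claude

*Autonomous unpublished manuscript*

**Abstract:** The functional error-in-variables model is studied without an entropy condition on the design. The two errors may be dependent and need have no moments. Their unknown joint law is centred and invariant under a specified change of sign. Suppose the design has a limiting density on a bounded interval, locally bounded above and below, and the $C^1$ regression function satisfies an explicit generic condition. Then the regression function, the design distribution and the error law are identified, and an $L_1$ minimum contrast estimator is strongly consistent. For polynomials of degree at least two, centrally symmetric errors and generic designs, the rate is $n^{-1/2}$. Zero medians, even in every direction, cannot replace the symmetry.

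*Key words:* Nonlinear functional relation, dependent errors, identification, minimum contrast estimates, phase of a characteristic function, theorem of supports.

*AMS subject classification:* 62F12, 62G05, 62J02.

## 1 Introduction

The attraction of $L_1$ methods is that they ask for little more than a centring of the errors. Zwanzig (1997) showed that this remains true in the nonlinear functional relation, where every observation brings its own unknown design point. The $L_1$-norm estimator is consistent for errors with median zero, provided the set of possible designs has small entropy, for instance because the order of the design points is known. That theory does not cover the full cube $[0,1]^n$, where least squares is inconsistent (Kukush and Zwanzig, 1996). It leaves open whether some centring condition allows the curve to be recovered on the full cube, with no further knowledge of the errors.

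Later work replaces the entropy condition by other information. Taupin (2001) and Butucea and Taupin (2008) assume that the law of the measurement error is known. Schennach (2004) uses replicates. Hu and Schennach (2008) and Evdokimov and Zeleneev (2024) use instruments, as do De Nadai and Lewbel (2016), who allow correlated errors. Without side information, Schennach and Hu (2013) proved nonparametric identification when the covariate and the two errors are mutually independent. The deconvolution theorem of Gassiat, Le Corff and Lehéricy (2022) likewise needs noise with independent components. This independence is doubtful when both coordinates are measured on the same specimen.

Symmetric errors do not change the phase of a characteristic function near the origin. Delaigle and Hall (2016) based a univariate deconvolution method on this fact, under the assumption that the target is the distribution of least variance with its phase. Nghiem, Byrd and Potgieter (2020) used the phase in the linear error-in-variables model. For finite sequences, Hayes, Lim and Oppenheim (1980) showed that the phase determines a signal without symmetric factors. The difficulty in a nonlinear model is to prove such a uniqueness property for a distribution on a curve.

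The aim of this paper is to prove it and to draw the statistical consequences. The errors are i.i.d. vectors whose law is centred and invariant under a known change of sign (condition **E**). The design has a limiting density on an unknown interval (**D**). The regression function is $C^1$ and satisfies a condition **ID**, which holds on an open dense set of $C^2$ functions. Under these conditions we show the following.

1. The regression function, the design distribution and the error law are identified among all $C^1$ models with connected design support and errors of the same kind (Theorem 1).
2. They are estimated strongly consistently over any compact subset of $C^1$ containing the true function. The design parameter ranges over all of $[0,1]^n$ (Theorem 2).
3. For polynomials of degree at least two and centrally symmetric errors, all coefficients are estimated at the rate $n^{-1/2}$, with sub-Gaussian tails. Here the moments of the limiting design must avoid a proper algebraic set (Theorem 3).

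If the symmetry is weakened to a zero median of every linear combination of the errors, no consistent estimator exists (Theorem 4).

To our knowledge, Theorem 1 is the first nonparametric identification result for this model that needs no side information, no independence of the two errors and no parametric error law. It does not contain the theorem of Schennach and Hu, who allow asymmetric errors and unbounded designs. No rate is claimed in the nonparametric case.

Section 2 introduces the model and Section 3 the estimator. The main work is in Section 4, which studies the support of a convolution of two measures on curves. The theorems are given in Section 5.

## 2 The general setting

We observe $z_i=(x_i,y_i)$, $i=1,\dots,n$, with

$$y_i=g(\xi_i)+\varepsilon_{1i},\qquad x_i=\xi_i+\varepsilon_{2i}. \tag{1}$$

The function $g\in C^1[0,1]$ and the design $\xi=\xi^{(n)}\in[0,1]^n$ are fixed and unknown. The vectors $(\varepsilon_{2i},\varepsilon_{1i})$ are i.i.d. with unknown law $\nu$. Let $S$ be a specified one of the maps

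$$S_0(x,y)=(-x,-y),\qquad S_y(x,y)=(x,-y),\qquad S_x(x,y)=(-x,y),$$

and write $S\alpha$ for the image of a measure $\alpha$.

**E** $\;S\nu=\nu$. If $S$ leaves a coordinate fixed, the error in that coordinate has the unique median zero.

**D** The empirical distribution $G_n$ of $\xi_1,\dots,\xi_n$ converges weakly to a distribution $G$ with support $[a,b]\subseteq[0,1]$. It has a density which is bounded and bounded away from zero on compact subsets of $(a,b)$.

Neither $G$ nor $a,b$ is known. Condition **D** says nothing about the order of the design points. It holds almost surely for a sample from $G$, so the structural model is covered too.

Let $F$ be a compactly supported distribution on the line and let $f$ be $C^1$ on an interval containing its support. The image $\mu(f,F)$ of $F$ under $x\mapsto(x,f(x))$ is called an *arc measure*. Put $\mu=\mu(g,G)$. The empirical distribution of the observations tends to $\mu*\nu$.

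The measures $\mu$ and $S\mu$ are carried by two arcs. Move both left ends to the origin and put $\ell=b-a$. The arcs become the graphs over $[0,\ell]$ of

$$g_1(u)=g(a+u)-g(a),\qquad 
g_2(u)=\begin{cases} g(b)-g(b-u), & S=S_0,\\ g(a)-g(a+u), & S=S_y,\\ g(b-u)-g(b), & S=S_x.\end{cases} \tag{2}$$

**ID** (i) $g_1'(0)\ne g_2'(0)$.

(ii) Neither $g_1$ nor $g_2$ is affine on any interval $[0,\epsilon]$.

(iii) No $u\in(0,\ell]$ satisfies all three equations

$$g_1(u)=g_2(u),\qquad g_1'(u)=g_1'(0),\qquad g_2'(u)=g_2'(0). \tag{3}$$

This condition is generic. Consider the set of $g\in C^2[a,b]$ with (i), (iii) and $g''(a)g''(b)\neq0$. It is open, since (i) excludes small $u$ locally uniformly in $g$. To see that it is dense, add to $g$ a polynomial of degree at most seven. For each $0<u<\ell$, the first two equations in (3) are independent linear conditions on its coefficients. The exceptional coefficients therefore lie in a $C^1$ one-parameter family of affine spaces of codimension two, or in finitely many hyperplanes. They form a null set.

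### 2.1 Centrally symmetric errors

The case $S=S_0$ includes all centred elliptical laws, such as correlated normal, Student and Cauchy errors. Here (i) means $g'(a)\ne g'(b)$. Every strictly convex or strictly concave $C^1$ function satisfies **ID**.

Condition (i) cannot be dropped. Suppose two arc measures $\mu,\tilde\mu$ are both symmetric about a point $m$. Then the symmetric error laws $\tilde\mu*\delta_{-m}$ and $\mu*\delta_{-m}$ make the two models indistinguishable.

### 2.2 One conditionally symmetric error

For $S=S_y$ the regression error is symmetric given the measurement error, whose own law may be skew. Here (i) means $g'(a)\ne0$, and (iii) says that the pair $(g(a),g'(a))$ does not recur. For $S=S_x$ the roles of the errors are exchanged, and (i) means $g'(a)\ne-g'(b)$.

Condition (iii) cannot be dropped either. Take $S=S_y$, $g(x)=\sin4\pi x$, $G$ uniform on $[0,1]$ and $\nu$ standard normal. The same law $\mu*\nu$ arises from $-g$ and the uniform design on $[\frac14,\frac34]$, if an independent fair choice of $\pm\frac14$ is added to the measurement error.

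## 3 Minimum contrast estimates

Let $\mathcal G$ be a compact subset of $C^1[0,1]$ containing $g$, for example a Hölder ball of order greater than one. Let $\mathcal N$ be the set of all $S$-invariant laws for which zero is a median of both coordinates. This set is weakly closed. The parameter is

$$\theta=(f,\eta,\rho)\in\Theta_n=\mathcal G\times[0,1]^n\times\mathcal N,$$

with true value $\theta^0=(g,\xi,\nu)$. Put $\mu_\theta=n^{-1}\sum_k\delta_{(\eta_k,f(\eta_k))}$. Write $\varphi_\alpha$ for the characteristic function of $\alpha$, and $\Phi_\theta=\varphi_{\mu_\theta*\rho}$. With $W$ the standard normal law on $\mathbb R^2$, define the contrast function and the contrast by

$$\widetilde C_n(\theta)=\int\Big|\frac1n\sum_{k=1}^ne^{i\omega\cdot z_k}-\Phi_\theta(\omega)\Big|\,dW(\omega),\qquad C_n(\theta)=\int|\Phi_{\theta^0}-\Phi_\theta|\,dW. \tag{4}$$

Let $\lambda_n\ge0$ and let $\operatorname{var}(\eta)$ be the empirical variance of $\eta$. The estimator $\hat\theta=(\hat g,\hat\xi,\hat\nu)$ is any measurable choice which minimizes

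$$\widetilde C_n(\theta)+\lambda_n\operatorname{var}(\eta) \tag{5}$$

up to $1/n$. Since (5) is continuous in $\theta$, such a choice can be made from a countable dense set. The preference for small variance is taken from Delaigle and Hall (2016).

**Lemma 1** *Suppose **E** and put $Z_n=\widetilde C_n(\theta^0)$. Then for all $r>0$*

$$P(Z_n>n^{-1/2}+r)\le\exp(-nr^2/2), \tag{6}$$

*and*

$$C_n(\hat\theta)+\lambda_n\operatorname{var}(\hat\xi)\le2Z_n+\lambda_n\operatorname{var}(\xi)+1/n. \tag{7}$$

**Proof:** The empirical characteristic function has mean $\Phi_{\theta^0}$ and variance at most $1/n$. Hence $EZ_n\le n^{-1/2}$. By McDiarmid (1989), a function of $n$ independent variables, each of which can change it by at most $c$, exceeds its mean by $r$ with probability at most $\exp(-2r^2/(nc^2))$. With $c=2/n$ this gives (6). Inequality (7) follows from (5) and $C_n\le\widetilde C_n+Z_n$. □

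**Lemma 2** *Suppose **E** and **D**. Let $\theta_n=(f_n,\eta_n,\rho_n)\in\Theta_n$ satisfy $C_n(\theta_n)\to0$ along a subsequence. Then along a further subsequence $f_n\to\tilde g$ in $C^1$, the empirical distribution of $\eta_n$ tends to some $\tilde G$, and $\rho_n\Rightarrow\tilde\nu\in\mathcal N$. Moreover*

$$\mu(\tilde g,\tilde G)*\tilde\nu=\mu*\nu .$$

**Proof:** We have $\Phi_{\theta^0}\to\varphi_{\mu*\nu}$ pointwise. Thus $\Phi_{\theta_n}\to\varphi_{\mu*\nu}$ almost everywhere along a further subsequence. Parseval's formula for smooth compactly supported test functions gives $\mu_{\theta_n}*\rho_n\Rightarrow\mu*\nu$. The measures $\mu_{\theta_n}$ are carried by one compact set, so the $\rho_n$ are tight. The rest follows by compactness. □

## 4 The separation

The symmetry will eliminate the error law and leave the equation $\mu*S\tilde\mu=S\mu*\tilde\mu$ for a competing arc measure $\tilde\mu$. Equations of this type are called cross relations in blind channel identification (Xu, Liu, Tong and Kailath, 1995). For straight lines and $S=S_y$ it is the equation in the characterization of the normal law by Heyde (1970). We solve it for curves by moving from the left end of the arcs to the right end.

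### 4.1 The support of a convolution

We use the theorem of supports of Titchmarsh and Lions (Hörmander, 1990, Theorem 4.3.3). For nonzero compactly supported signed measures $\alpha,\beta$ on $\mathbb R^2$, it states that the convex hull of $\operatorname{supp}(\alpha*\beta)$ is the sum of the convex hulls of their supports. Let the *starting point* $\operatorname{st}(\alpha)$ be the lexicographically smallest point of $\operatorname{supp}\alpha$. It follows that

$$\alpha*\beta\ne0,\qquad\operatorname{st}(\alpha*\beta)=\operatorname{st}(\alpha)+\operatorname{st}(\beta). \tag{8}$$

We also use an elementary fact.

**(T)** Let $A,B$ be $C^1$ functions on $[0,\infty)$ with $A(0)=B(0)=0$ and $\max_{[0,\epsilon]}A'<\min_{[0,\epsilon]}B'$. For $0<X<\epsilon$, the function $x\mapsto B(x)+A(X-x)$ increases strictly on $[0,X]$ from $A(X)$ to $B(X)$. So a point of the half-plane $\{x<\epsilon\}$ is in at most one way a sum of points of the two graphs. Let $\alpha,\beta$ be compactly supported signed measures on these graphs. In that half-plane, $\operatorname{supp}(\alpha*\beta)$ then equals $\operatorname{supp}\alpha+\operatorname{supp}\beta$ and lies between the graphs.

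The next lemma is a local form of the theorem of supports. Its second factor is carried by two tangent curves, so that cancellation is possible and (T) is not enough. For a measure $\sigma$ starting at the origin, let $T(\sigma)$ be the closed set of all limits of $y/x$ along sequences in $\operatorname{supp}\sigma\cap\{x>0\}$ which tend to the origin. In integrals we identify a measure on a graph with its projection to the $x$-axis.

**Lemma 3** *Let $\alpha=\mu(A,F)$, where $F$ is atomless with support $[0,\ell]$, $A(0)=0$, $A'(0)=p$, and $A$ is not affine on any $[0,\epsilon]$. Let $B,\tilde B$ be $C^1$ functions on $[0,\infty)$ with*

$$B(0)=\tilde B(0)=0,\qquad B'(0)=\tilde B'(0)=q .$$

*Let $\pi,\tilde\pi$ be finite nonnegative compactly supported measures on their graphs. Suppose either that $\pi=0$, or that on some $[0,\epsilon]$ the measure $\pi$ has a density bounded above and away from zero. Put $\Delta=\tilde\pi-\pi$, assume $0\in\operatorname{supp}\Delta$, and let $T=T(\alpha*\Delta)$.*

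*If the origin is isolated in $\operatorname{supp}\Delta$, then $T=\{p\}$. Otherwise*

$$\{\min T,\max T\}=\{p,q\}. \tag{9}$$

**Proof:** In the isolated case, $\alpha*\Delta$ is a nonzero multiple of $\alpha$ near the origin. Assume now that the origin is not isolated.

The support of $\alpha*\Delta$ lies in the sum of the supports, so $T$ lies between $p$ and $q$. By (8) the origin belongs to the support of $\alpha*\Delta$. This measure has no atoms, so $T$ is not empty. That settles the case $p=q$.

After reflecting $y$ we may assume $p<q$. If $\pi=0$ we take $B=\tilde B$. Choose $\epsilon$ so small that (T) applies to $(A,B)$ and to $(A,\tilde B)$. It will be decreased when necessary.

*Step 1: $q\in T$.* Suppose not. Then no point $(x,B(x))$ or $(x,\tilde B(x))$ with $0<x<\epsilon$ lies in $\operatorname{supp}(\alpha*\Delta)$.

If $B(x)>\tilde B(x)$, then by (T) the point $(x,B(x))$ lies in the support of $\alpha*\pi$ but not in that of $\alpha*\tilde\pi$. It would lie in the support of the difference, which is excluded. In the same way, $\tilde B(x)>B(x)$ is excluded when $(x,\tilde B(x))\in\operatorname{supp}\tilde\pi$. Hence $\Delta$ is carried by the graph of $B$ near the origin. Now (T) gives $\operatorname{supp}\Delta\subseteq\operatorname{supp}(\alpha*\Delta)$ there. So the origin is isolated in $\operatorname{supp}\Delta$, a contradiction.

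*Step 2: $p\in T$.* For $\pi=0$ this follows from (T). Let $\pi\neq0$ and suppose $p\notin T$. Then there is $p'>p$ such that, for $0<X<\epsilon$,

$$A(X)<p'X,\qquad\text{and}\qquad Y\ge p'X\ \text{ whenever }(X,Y)\in\operatorname{supp}(\alpha*\Delta). \tag{10}$$

We test $\alpha*\Delta$ along two pieces of the graph of $A$ which have different slopes. Since $A$ is not affine on $[0,\epsilon]$, there are open intervals $J_1,J_2\subset(0,\epsilon)$ and numbers $p_-<p_+$ with

$$A'\le p_-\ \text{ on }J_1,\qquad A'\ge p_+\ \text{ on }J_2 .$$

Choose smooth nonzero functions $\psi_k\ge0$ with compact support in $J_k$. The functions

$$w_k(x)=\int\psi_k(x+u)\,dF(u)$$

are smooth, and positive near zero. Below, $v>0$ is small, and the positive constants $c,C$ do not depend on $v$. By (10), the function

$$\psi_k(X)\,\mathbf 1\{Y<\tilde B(v)+A(X-v)\} \tag{11}$$

vanishes on $\operatorname{supp}(\alpha*\Delta)$. It therefore has the same integral under $\alpha*\tilde\pi$ and $\alpha*\pi$.

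Put $\delta=\delta(v)=\tilde B(v)-B(v)$, so that $\delta=o(v)$. For $Y=\tilde B(x)+A(X-x)$, the indicator in (11) equals $\mathbf 1\{x<v\}$ by (T). For $Y=B(x)+A(X-x)$ it equals $\mathbf 1\{x<v+\tau(X)\}$, where

$$\int_v^{v+\tau(X)}\big(B'(x)-A'(X-x)\big)\,dx=\delta .$$

The equality of the two integrals becomes

$$R_k:=\int_{[0,v)}w_k\,d\tilde\pi-\int_{[0,v)}w_k\,d\pi
=\iint\psi_k(x+u)\big[\mathbf 1\{x<v+\tau(x+u)\}-\mathbf 1\{x<v\}\big]\,dF(u)\,d\pi(x). \tag{12}$$

Define $\tau_\pm$ by $\int_v^{v+\tau_\pm}(B'-p_\pm)\,dx=\delta$. The numbers $\tau(X)$ and $\tau_\pm$ have the sign of $\delta$, and their moduli lie between $c|\delta|$ and $C|\delta|$. For small $v$, the choice of $J_k$ gives

$$|\tau(X)|\le|\tau_-|\ \text{ on }\operatorname{supp}\psi_1,\qquad|\tau(X)|\ge|\tau_+|\ \text{ on }\operatorname{supp}\psi_2 .$$

Moreover $\int_{v+\tau_-}^{v+\tau_+}(B'-p_+)\,dx=(p_+-p_-)\tau_-$, whence $|\tau_+|-|\tau_-|\ge c|\delta|$.

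Let $I_\pm$ be the interval between $v$ and $v+\tau_\pm$. The bounds on the density of $\pi$ give $\pi(I_+)\le C|\delta|$ and $\pi(I_+)-\pi(I_-)\ge c|\delta|$. On $I_+$ we have $|w_k(x)/w_k(v)-1|\le C|\delta|$. Thus (12) implies

$$\frac{|R_1|}{w_1(v)}\le\pi(I_-)+C\delta^2,\qquad\frac{|R_2|}{w_2(v)}\ge\pi(I_+)-C\delta^2,$$

and for small $v$

$$|R_1|\le C|\delta|,\qquad\Big|\frac{R_2}{w_2(v)}-\frac{R_1}{w_1(v)}\Big|\ge c|\delta| . \tag{13}$$

Now put $H(v)=\tilde\pi[0,v)-\pi[0,v)$. Integration by parts gives $R_k=w_k(v)H(v)-\int_0^vw_k'H\,dx$, so

$$\Big|\frac{R_k}{w_k(v)}-H(v)\Big|\le C\int_0^v|H|\,dx,\qquad k=1,2. \tag{14}$$

From (13) and (14) we get first $|\delta(v)|\le C\int_0^v|H|\,dx$, and then $|H(v)|\le C\int_0^v|H|\,dx$. Since $H$ is bounded, Gronwall's inequality yields $H=0$ and $\delta=0$ near zero. Hence $\Delta$ vanishes near the origin, a contradiction. □

### 4.2 The cross relation

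**Lemma 4** *Let $\mu_j=\mu(g_j,F_j)$, $j=1,2$, where $g_j(0)=0$ and $g_1,g_2$ satisfy (i)–(iii) of **ID**. Let $F_1,F_2$ have support $[0,\ell]$ and densities as in **D**. If two arc measures $\tilde\mu_1,\tilde\mu_2$ satisfy*

$$\mu_1*\tilde\mu_2=\mu_2*\tilde\mu_1, \tag{15}$$

*then $\tilde\mu_j=\mu_j*\kappa$ for $j=1,2$. Here $\kappa$ is a probability measure on finitely many points, whose abscissae are more than $\ell$ apart.*

**Proof:** Put $p_j=g_j'(0)$ and assume $p_1<p_2$. Let $\tilde g_j$ be the function whose graph carries $\tilde\mu_j$.

We begin with a consequence of Lemma 3. Let $\Delta_1,\Delta_2$ be as in that lemma, with slopes $q_1,q_2$. Then

$$\mu_1*\Delta_2=\mu_2*\Delta_1\quad\Longrightarrow\quad q_1=p_1,\ \ q_2=p_2. \tag{16}$$

Indeed, the common set $T$ contains $p_1$ and $p_2$, so the origin is isolated in neither support. Hence $\{p_1,q_2\}=\{p_2,q_1\}$ by (9), and (16) follows from $p_1\neq p_2$.

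*Step 1: the left end.* By (8), $\tilde\mu_1$ and $\tilde\mu_2$ have the same starting point. Move it to the origin. Then (16), with $\pi=0$, gives $\tilde g_j'(0)=p_j$. So (T) applies to both sides of (15).

Near the origin, the common support lies between the graphs of $g_1$ and $\tilde g_2$, and also between those of $\tilde g_1$ and $g_2$. It contains the supports of all four measures. Since it contains the graph of $g_1$, we have $\tilde g_1\le g_1$. Since it contains $\operatorname{supp}\tilde\mu_1$, we have $\tilde g_1\ge g_1$ on that support. Thus $\tilde\mu_1$ is carried by the graph of $g_1$ near the origin. In the same way $\tilde\mu_2$ is carried by that of $g_2$.

The injectivity in (T) now turns (15) into $\mu_1\otimes\tilde\mu_2=\tilde\mu_1\otimes\mu_2$ on a square $[0,\epsilon)^2$. Hence there is $c>0$ with $\tilde\mu_j=c\mu_j$ on $\{x<\epsilon\}$ for both $j$.

*Step 2: continuation.* The measures $\Delta_j=\tilde\mu_j-c\mu_j$ satisfy $\mu_1*\Delta_2=\mu_2*\Delta_1$. If one is zero, so is the other by (8), and we are done. Otherwise they have a common starting point $(u,y)$ with $u>0$.

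Suppose $u\le\ell$. On $\{x<u\}$ we have $\tilde\mu_j=c\mu_j$. So $\tilde g_j=g_j$ on $[0,u]$, and these functions have the same derivative at $u$. In particular $g_1(u)=y=g_2(u)$. Move $(u,y)$ to the origin. Then $\Delta_j$ has the form required in Lemma 3, with $\tilde\pi$ and $\pi$ the restrictions of $\tilde\mu_j$ and $c\mu_j$ to $\{x\ge u\}$. For $u=\ell$ we have $\pi=0$. Now (16) gives $g_j'(u)=p_j$ for both $j$, contrary to (iii).

Hence $u>\ell$. The $\Delta_j$ are then nonnegative, and the $\Delta_j/(1-c)$ are again arc measures satisfying (15). We repeat the argument. Each repetition advances by more than $\ell$, so the procedure stops. □

### 4.3 The linearized cross relation

For polynomials we need a quantitative form of Lemma 4. The Laplace transform of a measure on the graph of a polynomial $f$ is annihilated by $\partial_t-f(\partial_s)$. We use this equation to eliminate the unknown design.

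In this subsection $g_1,g_2$ are any polynomials of the same degree $d\ge2$. Fix $N\ge d$ and put $P_j=\partial_t-g_j(\partial_s)$. Consider complex formal power series $M_j,V,r_j$ in $(s,t)$ and polynomials $h_j$ of degree at most $N$ such that

$$P_jM_j=0,\qquad P_j(M_jV)=h_j(\partial_s)M_j+r_j,\qquad j=1,2. \tag{17}$$

Put $m_{jl}=\partial_s^lM_j(0)$ and $m=(m_{jl})$. By the first equation, every coefficient of $M_j$ is a linear form in $m$.

**Lemma 5** *There is a nonzero polynomial $Q$ in finitely many $m_{jl}$, divisible by $m_{10}m_{20}$, with the following property. If (17) holds and $Q(m)\ne0$, then each coefficient of the two polynomials*

$$h_j+V_s(0)\,g_j'-V_t(0) \tag{18}$$

*equals a finite sum $\sum_{i,\gamma}A_{i\gamma}(m)\,\partial^\gamma r_i(0)$. The $A_{i\gamma}$ are rational functions whose denominators are powers of $Q$. They and $Q$ depend only on $g_1,g_2,N$.*

**Proof:** *Step 1: reduction to finite dimension.* By Leibniz' rule, the second equation in (17) reads

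$$V_t=\sum_{l=1}^da_{jl}\,\partial_s^lV+\frac{h_j(\partial_s)M_j+r_j}{M_j},\qquad a_{jl}=\frac{g_j^{(l)}(\partial_s)M_j}{l!\,M_j}. \tag{19}$$

The difference of the two equations is an ordinary differential equation in $s$. Its order is $d'=d$ if the leading coefficients of $g_1,g_2$ differ, and $d'=d-1$ otherwise. Its leading coefficient at the origin is a nonzero rational function $\delta(m)$. Assume $m_{10}m_{20}\,\delta(m)\ne0$.

Let $U$ be the finite-dimensional space of vectors

$$u=\big(h_1,h_2,V(0),\dots,\partial_s^{d'-1}V(0)\big).$$

Given $u$ and $r=(r_1,r_2)$, solve the ordinary differential equation on $t=0$, and then (19) for $j=1$ recursively in powers of $t$. This determines $V$. Equation (19) for $j=2$ becomes a sequence of linear equations

$$\Lambda_\gamma(m)\,u=\Lambda'_\gamma(m)\,r. \tag{20}$$

Each involves finitely many coefficients of $r$. All these expressions are rational in $m$ and regular where $m_{10}m_{20}\,\delta(m)\ne0$.

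For $r=0$ there are the solutions $V=c+v_1s+v_2t$, $h_j=v_2-v_1g_j'$, which come from scaling and translation. They form a subspace $U_0$ that does not depend on $m$, and (18) vanishes for them. Fix a complement $U_1$ of $U_0$.

We claim that for some $m$ the forms $\Lambda_\gamma(m)$ have no common zero in $U_1\setminus\{0\}$. Granting this, some minor of order $\dim U_1$ is a nonzero rational function of $m$. Let $Q$ be the product of its numerator, the numerator of $\delta$, and $m_{10}m_{20}$. Cramer's rule expresses the $U_1$-component of $u$ through $r$. Since (18) is linear in $(u,r)$ and vanishes on $U_0\times\{0\}$, the lemma follows.

*Step 2: a special family.* Choose $b_1,b_2$ such that

$$\chi(z)=g_1(b_1+z)-g_1(b_1)-g_2(b_2+z)+g_2(b_2)$$

has degree $d'$ and $\chi'(0)\ne0$. There is at most one $w$ for which $g_2(x+w)-g_1(x)$ is constant. If it exists, we also require

$$\chi\big(\pm(w+b_1-b_2)\big)\ne0. \tag{21}$$

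Up to sign, these two numbers are second differences of $g_1$ with step $w+b_1-b_2$. So generic $b_1,b_2$ meet all the requirements.

Put $e_{jx}=\exp(sx+tg_j(x))$ and

$$P_{jx}=e_{jx}^{-1}P_je_{jx}=\partial_t-g_j(x+\partial_s)+g_j(x),\qquad L_j=P_{jb_j}.$$

Let $X_1,X_2$ be generic sets of $N+1$ points each, and take

$$M_j=e_{jb_j}+\epsilon\sum_{x\in X_j}e_{jx}.$$

At $\epsilon=0$ we have $\delta(m)\neq0$, because $\chi$ has degree $d'$.

Suppose the claim is false. Then all minors of order $\dim U_1$ vanish identically in $\epsilon$. So the forms have a nonzero common zero $u(\epsilon)\in U_1$ with entries rational in $\epsilon$. After multiplication by a power of $\epsilon$, it is regular and nonzero at $\epsilon=0$. Expand the corresponding solution as $V=V_0+\epsilon V_1+\cdots$ and $h_j=h_{j0}+\epsilon h_{j1}+\cdots$. The terms of order zero and one in (17) are

$$L_jV_0=h_{j0}(b_j),\qquad L_jV_1+\Sigma_j=h_{j1}(b_j), \tag{22}$$

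where

$$\Sigma_j=\sum_{x\in X_j}\frac{e_{jx}}{e_{jb_j}}\big(P_{jx}V_0-h_{j0}(x)\big).$$

The operators $L_1,L_2$ commute and annihilate constants. Therefore

$$L_2\Sigma_1=L_1\Sigma_2. \tag{23}$$

*Step 3: separation of frequencies.* Since $\chi'(0)\ne0$, the first pair of equations in (22) has a linear solution. The difference between $V_0$ and this solution is annihilated by $\chi(\partial_s)$ and $L_1$. Hence

$$V_0=c+v_1s+v_2t+\sum_{\chi(z)=0,\ z\ne0}f_z(s,t)\,e^{zs+\omega_zt},$$

where the $f_z$ are polynomials and $\omega_z=g_j(b_j+z)-g_j(b_j)$ for both $j$.

The terms of (23) are indexed by $j$, by $x\in X_j$ and by the roots $z$ of $\chi$, including zero. Their $s$-frequencies $x-b_j+z$ are distinct for generic $X_1,X_2$. So each term vanishes separately.

A constant coefficient operator is injective on the polynomial multiples of an exponential at which its symbol is nonzero. For $i\ne j$, the symbol of $L_i$ at the exponential of the term $(j,x,z)$ is

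$$g_j(x)-g_i(x+b_i-b_j+z)+\text{const}.$$

By (21) this is a nonconstant polynomial in $x$. For $z\ne0$, the symbol of $P_{jx}$ at $(z,\omega_z)$ is $\omega_z-g_j(x+z)+g_j(x)$. It is nonconstant because $d\ge2$. Both symbols are therefore nonzero on generic $X_j$.

It follows that all $f_z$ vanish and that $h_{j0}=v_2-v_1g_j'$ on $X_j$, hence identically. So $u(0)\in U_0\cap U_1=\{0\}$, a contradiction. □

## 5 Identification and consistency

### 5.1 The nonparametric model

**Theorem 1** *Suppose **E**, **D** and **ID**. Let $\tilde\mu=\mu(\tilde g,\tilde G)$ be any arc measure and $\tilde\nu$ any $S$-invariant law with*

$$\tilde\mu*\tilde\nu=\mu*\nu. \tag{24}$$

*Then $\tilde\mu=\mu*\kappa$ and $\nu=\kappa*\tilde\nu$, where $\kappa$ is an $S$-invariant law on finitely many points whose abscissae are more than $b-a$ apart.*

*Suppose moreover that $\tilde\nu\in\mathcal N$ and that $\kappa$ is a point mass. The latter holds if $\tilde G$ has connected support, or if its variance does not exceed that of $G$. Then*

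$$\tilde G=G,\qquad\tilde g=g\ \text{ on }[a,b],\qquad\tilde\nu=\nu .$$

**Proof:** Applying $S$ to (24) gives $S\tilde\mu*\tilde\nu=S\mu*\nu$. Hence

$$\varphi_\nu\,\varphi_\mu\,\varphi_{S\tilde\mu}=\varphi_{\tilde\nu}\,\varphi_{\tilde\mu}\,\varphi_{S\tilde\mu}=\varphi_\nu\,\varphi_{S\mu}\,\varphi_{\tilde\mu}.$$

Near the origin $\varphi_\nu\ne0$, and the characteristic function of an arc measure is entire. Therefore $\mu*S\tilde\mu=S\mu*\tilde\mu$.

Translate $\mu,\tilde\mu$ by $-\operatorname{st}(\mu)$, and $S\mu,S\tilde\mu$ by $-\operatorname{st}(S\mu)$. Lemma 4 applies and gives $\tilde\mu=\mu*\kappa$ and $S\tilde\mu=S\mu*\kappa$. The functions $\varphi_\mu$ and $\varphi_{S\mu}$ are nonzero on a dense set, so they can be cancelled. This yields $S\kappa=\kappa$ and $\nu=\kappa*\tilde\nu$.

If $\kappa$ has more than one atom, then $\tilde G$ has disconnected support and a larger variance than $G$. If $\kappa=\delta_v$, then $Sv=v$, so the reflected coordinates of $v$ are zero. For $\tilde\nu\in\mathcal N$, a coordinate of $v$ left fixed by $S$ is a median of the corresponding error. It is zero by **E**. □

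**Theorem 2** *Suppose **E**, **D** and **ID**. Let $\mathcal G$ be a compact subset of $C^1[0,1]$ containing $g$, and let $\lambda_n=n^{-1/4}$. Let $\hat G_n$ be the empirical distribution of $\hat\xi$. Then almost surely*

$$\sup_{[a,b]}\big(|\hat g-g|+|\hat g'-g'|\big)\to0,\qquad\hat G_n\Rightarrow G,\qquad\hat\nu\Rightarrow\nu. \tag{25}$$

**Proof:** By (6) and the Borel–Cantelli lemma, $Z_n=o(\lambda_n)$ almost surely. Then (7) gives $C_n(\hat\theta)\to0$ and $\limsup\operatorname{var}(\hat\xi)\le\operatorname{Var}G$. By Lemma 2, every subsequence has a further subsequence converging to a solution of (24) with $\tilde\nu\in\mathcal N$ and $\operatorname{Var}\tilde G\le\operatorname{Var}G$. Theorem 1 identifies the limit. □

In particular, let $\mathcal G=\{g(\cdot,\beta):\beta\in\mathcal B\}$ with $\mathcal B$ compact and $\beta\mapsto g(\cdot,\beta)$ continuous into $C^1[0,1]$. If only $\beta^0$ gives the true function on $[a,b]$, then $\hat\beta\to\beta^0$ almost surely.

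### 5.2 The polynomial model

Let $g(x,\beta)=\sum_{k=0}^N\beta_kx^k$, with $\beta$ in a compact set $\mathcal B\subset\mathbb R^{N+1}$ containing $\beta^0$. Take $\lambda_n=0$.

**Theorem 3** *Let $S=S_0$ and let $g=g(\cdot,\beta^0)$ have degree at least two. There is a nonzero polynomial $R$, depending only on $g$ and $N$, with the following property. Suppose **E**, **D**, **ID** and*

$$R\Big(\int x\,dG,\dots,\int x^K dG\Big)\ne0, \tag{26}$$

*where $K$ is the number of variables of $R$. Then there are positive constants $C_0,L_0,n_0$ such that for all $L\ge L_0$ and $n\ge n_0$*

$$P\big(\|\hat\beta-\beta^0\|>Ln^{-1/2}\big)\le\exp(-C_0L^2). \tag{27}$$

*The constants may depend on $\mathcal B$, $g$, $\nu$ and the design sequence.*

The moment vectors of the distributions in **D** with given $[a,b]$ form an open set. Condition (26) removes a closed null set from it.

**Proof:** Apply Lemma 5 with $g_1=g$ and $g_2(x)=-g(-x)$. For a signed measure $F$ on $[0,1]$ and $\zeta=(s,t)\in\mathbb C^2$, put

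$$M_1^F(\zeta)=\int e^{sx+tg(x)}dF(x),\qquad M_2^F(\zeta)=M_1^F(-\zeta),\qquad Q_F(\zeta)=Q\big((\partial_s^lM_j^F(\zeta))_{j,l}\big).$$

Then $P_jM_j^F=0$, and $Q_F$ is entire. The functions $1$, $x^le^x$, $x^le^{-x}$, $l\geq 0$, are linearly independent. So there is a signed $F$ of mass one with $Q_F(1,0)\ne0$. Each Taylor coefficient of $Q_F$ at zero is a polynomial in the moments of $F$. At least one of these polynomials is therefore nonzero when the mass is one, and we call it $R$.

Under (26), $Q_G$ does not vanish identically. Choose a closed disc $\Omega\subset\mathbb R^2$ on which $Q_G(i\omega)$ and $\varphi_\nu(\omega)$ have no zeros.

We show that there are $C$ and $n_0$ with

$$\|\beta-\beta^0\|\le C\,C_n(\theta)\qquad\text{for all }\theta\in\Theta_n,\ n\ge n_0. \tag{28}$$

Suppose not. Then along a subsequence there are $\theta_n$ with $\beta_n\ne\beta^0$ and $C_n(\theta_n)=o(\|\beta_n-\beta^0\|)$. In particular $C_n(\theta_n)\to0$. By Lemma 2 and Theorem 1, every limit point of $\mu_{\theta_n}$ has the form $\mu*\kappa$. The graph of a polynomial cannot contain two different translates of an arc of $g$, because $\deg g\ge2$. So $\kappa$ is a point mass, and Theorem 1 gives $\mu_{\theta_n}\Rightarrow\mu$.

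Let $M_j=M_j^{G_n}$. Let $\tilde M_1$ be the Laplace transform of $\mu_{\theta_n}$, and put $\tilde M_2(\zeta)=\tilde M_1(-\zeta)$. Both $M_j$ and $\tilde M_j$ tend to $M_j^G$ locally uniformly on $\mathbb C^2$. Put

$$h_1=g(\cdot,\beta_n)-g,\quad h_2(x)=-h_1(-x),\quad V=\tilde M_1/M_1,\quad J=M_1\tilde M_2-M_2\tilde M_1 .$$

We have $P_j\tilde M_j=h_j(\partial_s)\tilde M_j$ and $M_2V=\tilde M_2-J/M_1$. So (17) holds near $i\Omega$ with

$$r_1=h_1(\partial_s)(\tilde M_1-M_1),\qquad r_2=h_2(\partial_s)(\tilde M_2-M_2)-P_2(J/M_1).$$

For large $n$, Lemma 5 applies to the Taylor series at every $\zeta\in i\Omega$. Evaluate (18) at $x$ for $j=1$ and at $-x$ for $j=2$, and subtract. The terms with $V$ cancel and $2h_1(x)$ remains. Thus

$$\beta_n-\beta^0=\sum_{j,\gamma}A_{j\gamma,n}(\zeta)\,\partial^\gamma r_j(\zeta),\qquad\zeta\in i\Omega .$$

The sum has a fixed finite index set. The vectors $A_{j\gamma,n}$ and each of their derivatives are bounded on $i\Omega$ uniformly in $n$, since $Q_G$ has no zero there.

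Multiply by a smooth probability density with compact support inside $\Omega$, and integrate. Integration by parts removes all derivatives from $J$. We obtain

$$\|\beta_n-\beta^0\|\le C\int_\Omega|J(i\omega)|\,d\omega+o(\|\beta_n-\beta^0\|). \tag{29}$$

Finally put $\Psi=\Phi_{\theta^0}-\Phi_{\theta_n}$. Both error laws are centrally symmetric, so

$$\varphi_\nu(\omega)J(i\omega)=\Psi(\omega)\tilde M_2(i\omega)-\Psi(-\omega)\tilde M_1(i\omega).$$

As $|\tilde M_j(i\omega)|\le1$, the integral in (29) is at most $C\,C_n(\theta_n)$. This contradicts the choice of $\theta_n$ and proves (28).

By (28) and (7), $\|\hat\beta-\beta^0\|\le C(2Z_n+1/n)$. Now (27) follows from (6). □

Note that (27) holds for dependent Cauchy errors. We do not know whether condition (26) can be omitted.

### 5.3 Errors with median zero

Central symmetry implies that every linear combination of the two errors has median zero. This weaker property, the natural one for $L_1$ methods, does not suffice on the full cube.

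**Theorem 4** *Let $\mu=\mu(g,G)$ and $\tilde\mu=\mu(\tilde g,\tilde G)$ be arc measures over $[0,1]$ with the same mean. Then there are compactly supported laws $\nu,\tilde\nu$ with $\mu*\nu=\tilde\mu*\tilde\nu$, under each of which every nonzero linear combination of the errors has mean zero, median zero and a constant positive density near zero.*

*If $g(x_0)\ne\tilde g(x_0)$, no estimator of the regression function at $x_0$ is consistent both under $(g,\nu)$ for all designs with limit $G$ and under $(\tilde g,\tilde\nu)$ for all designs with limit $\tilde G$.*

**Proof:** Let $m$ be the common mean, and let both supports lie within distance $r$ of $m$. Let $\sigma$ be the law of the first two coordinates of a uniform point on the sphere of radius $2r$ about the origin in $\mathbb R^3$. By Archimedes' theorem, every one-dimensional projection of $\sigma$ is uniform on $[-2r,2r]$. Put

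$$\nu=\sigma*\tilde\mu*\delta_{-m},\qquad\tilde\nu=\sigma*\mu*\delta_{-m}.$$

Both laws have mean zero, and $\mu*\nu=\tilde\mu*\tilde\nu$. For a unit vector $u$ and $|c|\le r$,

$$\nu\{z:u\cdot z\le c\}=\int\frac{c+2r-u\cdot(z-m)}{4r}\,d\tilde\mu(z)=\frac12+\frac c{4r}.$$

The same holds for $\tilde\nu$.

Now draw the design points independently from $G$ in the first model and from $\tilde G$ in the second. Their empirical distributions converge almost surely, and the observations have the same joint law in both models. An estimator consistent in both would, by dominated convergence, tend in probability to both $g(x_0)$ and $\tilde g(x_0)$. □

The two errors in this construction are dependent, so there is no conflict with Schennach and Hu (2013).
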